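# Seven Spare Variables Make a Clausal Preprocessing Rule Complete for DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preprocessors for dependency quantified Boolean formulas (DQBFs) add and eliminate clauses whose redundancy can be checked by unit propagation. Such steps leave the prefix untouched, whereas the known complete calculi for DQBF draw on an unbounded supply of new variables.

We show that a constant supply is enough. We slightly strengthen the redundancy test of Wimmer and Hu and add seven existential variables to the prefix, once. Two DQBFs with the same prefix are then equi-satisfiable if and only if one can be turned into the other by adding and eliminating clauses that pass the test. They have the same Skolem functions if and only if this is possible with all pivots on the new variables. The derivations we construct can be doubly exponentially long. The first statement fails without new variables, and the second fails with only two new existential variables. We also show that $O(n^2+\log N)$ new variables suffice to simulate, in polynomial size, any size-$N$ refutation in independent extended QU-resolution without prefix weakening, where $n$ is the number of universal variables.

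## 1 Introduction

In a dependency quantified Boolean formula, each existential variable comes with its own set of universal variables on which it may depend. Satisfiability of DQBFs is NEXPTIME-complete [15], and solvers rely heavily on preprocessing [20].

Much of preprocessing consists of adding and eliminating redundant clauses. For QBF, a general redundancy test is QRAT [12], which Lonsing and Egly [14] strengthened by applying universal reduction during unit propagation. Blinkhorn [4] lifted QRAT to DQBF. Wimmer and Hu [19] combined the two developments. They obtained the properties DQAT and DQRAT⁺, together with stronger forms of vivification and unit propagation lookahead. All of these steps work inside a fixed prefix. How much of DQBF reasoning can be carried out in this way?

There are reasons to expect a negative answer. Q-resolution is incomplete for DQBF [2]. The known complete calculi create annotated copies of variables [3], variables that split clauses [16, 18], or extension variables [4, 7, 8]. The DQRAT proof systems of [4, 8] also remove dependencies from the prefix and delete clauses without any check. To our knowledge, none of these calculi has been shown to be complete with a bounded number of new variables. Moreover, consider a sound calculus that only adds clauses, with polynomial-time checks, over polynomially many variables. Its refutations need at most exponentially many steps, so it is incomplete unless NEXPTIME is closed under complement.

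We show that the answer is nevertheless positive when clauses are both added and eliminated. We make one change to DQRAT⁺: a universal variable that is fixed by both clauses of a resolution step does not count as a dependency. With this rule and seven spare existential variables, preprocessing steps generate exactly equi-satisfiability. The steps that never alter an original Skolem function generate exactly equivalence (Theorem 15). Hence every sound transformation of the matrix decomposes into steps checked by unit propagation. The proof stores a backtracking search in the matrix itself. The spare variables encode the depth of the search in such a way that each clause needs to see only a few bits of it.

The construction also applies to an existing system. Independent extended QU-resolution, which simulates most known DQBF calculi [7], is complete with ten extension variables in memory (Corollary 17). In the other direction, some spare variable is necessary. For equivalence, two existential ones are too few, and so is any constant number with nested dependency sets (Theorem 18). Finally, short refutations can be kept short with a number of spare variables that is only logarithmic in their size, apart from a term quadratic in the number of universal variables (Theorem 20).

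Several ingredients come from earlier work. Conditioning on universal literals to avoid dependencies is the idea behind arbiter variables [17] and independent extension [7]. Unification has a similar effect for first-order blocked clauses [13]. Splitting a formula with one switch variable is due to Heule and Biere [11], and freeing a variable by elimination appears in [5]. Backtracking over entries of Skolem functions underlies the algorithm of [10]. Our results contrast with the propositional case, where resolution is already complete and constantly many new variables give DRAT at most a polynomial advantage [9].

## 2 Foundations

A DQBF $\Psi=\Pi:\varphi$ consists of a prefix $\Pi$ and a matrix $\varphi$ in conjunctive normal form. The prefix declares a set $X$ of $n$ universal variables, and existential variables $y$ with dependency sets $D_y\subseteq X$. We set $\mathrm{dep}(y)=D_y$ and $\mathrm{dep}(x)=\{x\}$ for $x\in X$. This extends to literals and, by taking unions, to clauses. Matrices may contain repeated clauses. Tautological clauses are always omitted from them.

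Let $\mathcal A(V)$ be the set of assignments of $V$. We call the elements of $\mathcal A(X)$ *points*. An assignment is identified with a conjunction of literals, so its negation is a clause. A *Skolem function* is a family of functions $s_y:\mathcal A(D_y)\to\{0,1\}$ that makes $\varphi$ true at every point. A DQBF is *satisfiable* if it has one. Two DQBFs with the same prefix are *equivalent* if they have the same Skolem functions, and *equi-satisfiable* if both or neither are satisfiable. The word *propositional* indicates that the prefix is ignored.

**Definition 1 (Universal Reduction, DQAT).** *Universal reduction* derives $C$ from a clause $C\lor\lambda$ if $\lambda$ is a universal literal with $\mathrm{var}(\lambda)\notin\mathrm{dep}(C)$.

To test a clause $C$ against $\Pi:\varphi$, turn the variables of $\mathrm{dep}(C)$ into existential variables without dependencies. Then run unit propagation on $\varphi\land\neg C$, applying universal reduction to the simplified clauses. If the empty clause arises, $C$ has property *DQAT* with respect to $\Pi:\varphi$.

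**Lemma 2 ([19]).** *If $C$ has property DQAT with respect to $\Pi:\varphi$, then $\Pi:\varphi$ and $\Pi:\varphi\land C$ are equivalent.*

**Lemma 3.**

(a) *A clause $C$ has property DQAT if propositional unit propagation refutes $\varphi\land\neg C$, or if $C$ results from a clause of $\varphi$ by universal reductions.*

(b) *Propositionally equivalent matrices can be turned into each other by adding and eliminating clauses that have property DQAT with respect to the other clauses.*

(c) *Every DQAT clause can be obtained from $\varphi$ by propositional consequences and universal reductions.*

*Proof.* (a) Follow the propositional propagation. If it reaches a unit clause whose variable is still universal, reduction yields the empty clause. In the second case, assuming $\neg C$ leaves a clause consisting of universal literals, which again reduces to the empty clause.

(b) An implied clause is subsumed by a clause derivable by resolution. By (a), we can add the resolvents, add the implied clause, and eliminate the resolvents in reverse order. Thus each matrix can be turned into the conjunction of both, and back.

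(c) We derive $C\lor\kappa$ for each propagated literal $\kappa$, in order. The clause that propagated $\kappa$ and the clauses derived earlier imply $C\lor\kappa\lor U$, where $U$ consists of the literals that were reduced from that clause. Their variables lie outside $\mathrm{dep}(C)\cup\mathrm{dep}(\kappa)$, so $U$ can be reduced. The same argument for the conflicting clause gives $C$. ∎

**Definition 4 (Independent Extension, [7]).** *Independent extended QU-resolution* (IndExtQURes) derives clauses by resolution on arbitrary variables, universal reduction, and extension. An extension step takes literals $\kappa_1,\kappa_2$ and a partial assignment $\alpha$ of $X$. It introduces an existential variable $v$ with
$$D_v=\bigl(\mathrm{dep}(\kappa_1)\cup\mathrm{dep}(\kappa_2)\bigr)\setminus\mathrm{var}(\alpha)$$
and adds the three clauses of $\alpha\to(v\equiv\kappa_1\lor\kappa_2)$.

The system in [7] also has a prefix weakening rule, which declares new unconstrained variables. We omit it. Our results cover such variables if they are declared in advance and counted as part of the input.

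## 3 Preprocessing with Spare Variables

### 3.1 A Stronger Redundancy Property

**Definition 5 (DQRAT$^*$).** Let $C$ be a non-tautological clause, and let $\ell\in C$ be a literal of an existential variable $y$. For a clause $D$ with $\neg\ell\in D$ and a set $W\subseteq X$, the *outer resolvent* is
$$\mathrm{OR}_W(C,D,\ell)=C\cup\{\kappa\in D\setminus\{\neg\ell\}\mid \mathrm{dep}(\kappa)\subseteq W\}.$$
Let $\mathrm{fix}(C,D)$ be the set of universal variables with a literal in $C\cap D$. The clause $C$ has property *DQRAT$^*$ on the pivot $\ell$* with respect to $\Pi:\varphi$ if, for every $D\in\varphi$ with $\neg\ell\in D$, at least one of
$$\mathrm{OR}_{D_y}(C,D,\ell)\qquad\text{and}\qquad \mathrm{OR}_{D_y\cup\mathrm{fix}(C,D)}(C,D,\ell)$$
is tautological or has property DQAT. We denote such a resolvent by $E_D$.

The property can be checked in polynomial time. Allowing only the first resolvent gives DQRAT⁺ on existential literals [19]. We do not use the rule of [19] for universal pivots.

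**Example 6.** Consider $\forall x\,\exists y(\emptyset)\,\exists z(x):(\neg x\lor\neg y\lor z)$ and $C=\neg x\lor y\lor\neg z$ with pivot $y$. The first outer resolvent is $C$ itself, which does not have property DQAT. Both clauses contain $\neg x$, so the second outer resolvent contains $z$ and is tautological.

We prove soundness for arbitrary sets of points, because Section 3.5 needs this form.

**Lemma 7.** *In the situation of Definition 5, let $P$ be a set of points. Suppose that a family $s$ of functions respecting the dependency sets makes $\varphi$ and all $E_D$ true on $P$. Then $s_y$ alone can be changed so that $\varphi\land C$ is true on $P$.*

*Proof.* For every $p\in P$ at which $C$ is false, change $s_y$ at $p|_{D_y}$ so that $\ell$ becomes true. Afterwards $C$ holds on $P$, and clauses without $\neg\ell$ remain true.

Let $\neg\ell\in D\in\varphi$, and let $q\in P$ be a point whose value of $y$ was changed because of $p$. If a universal literal of $D$ is true at $q$, we are done. Otherwise $p$ and $q$ both falsify the universal literals in $C\cap D$, so they agree on $D_y\cup\mathrm{fix}(C,D)$. Before the change, $E_D$ was true and $C$ was false at $p$. Hence some $\kappa\in D\setminus\{\neg\ell\}$ with $\mathrm{dep}(\kappa)\subseteq D_y\cup\mathrm{fix}(C,D)$ was true at $p$, and therefore at $q$. It is not a literal of $y$, so it is still true. ∎

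**Definition 8 (Derivation).** Extend $\Pi$ by new variables, called *spare*, without changing the dependency sets of the *original* variables. A *step* adds or eliminates a clause that has property DQAT or DQRAT$^*$ with respect to the other clauses. A *derivation* is a sequence of steps over the extended prefix. It is *conservative* if all its pivots are literals of spare variables. It is a *refutation* if it produces the empty clause.

Derivations are reversible. By Lemmas 2 and 7, they preserve satisfiability in both directions. Conservative derivations also preserve the set of restrictions of Skolem functions to the original variables.

### 3.2 Cells and Local Clauses

We next show how to operate on single entries of Skolem functions.

A *cell* is a propositional variable $y[\beta]$, where $y$ is existential and $\beta\in\mathcal A(D_y)$. It is *visible* at a point $p$ if $p$ extends $\beta$. A clause, or a set of clauses, over cells is *local* if all its cells are visible at one common point. The *lift* $K^\uparrow$ of a local clause $K$ replaces each literal $y[\beta]$ by $y\lor\neg\beta$, and each literal $\neg y[\beta]$ by $\neg y\lor\neg\beta$.

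For every $C\in\varphi$ and every point $p$ that falsifies the universal literals of $C$, take the existential literals of $C$ and replace their variables by the cells visible at $p$. The resulting local clauses form the *expansion* $\Phi$ of $\varphi$. Its satisfying assignments are exactly the Skolem functions.

**Definition 9 (Moves).** There are two kinds of *moves* on collections of local clauses.

- **(L)** Add or remove a clause $K$ that is implied by a set $\Delta$ of other clauses, where $\Delta\cup\{K\}$ is local.
- **(B)** Add or remove a local clause $K$ that is *blocked* on a literal $\ell\in K$ of a spare cell. This means that every other clause containing $\neg\ell$ also contains $\neg\kappa$ for some $\kappa\in K\setminus\{\ell\}$.

We write $\Gamma\sim\Gamma'$ if moves turn $\Gamma$ into $\Gamma'$.

**Lemma 10.** *A conservative derivation turns $\varphi$ into the lift $\Phi^\uparrow$ of its expansion. If $\Gamma\sim\Gamma'$, a conservative derivation turns $\Gamma^\uparrow$ into $\Gamma'^\uparrow$.*

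*Proof.* Each clause of $\Phi^\uparrow$ results by reductions from a weakening $C\lor\neg p$ of a clause $C\in\varphi$. Conversely, $\Phi^\uparrow$ propositionally implies $\varphi$. The first claim follows from Lemma 3.

Consider a move (L) with common point $p$. The clauses $\Delta^\uparrow$ propositionally imply $K^\uparrow\lor\neg p$. We add this clause, add $K^\uparrow$ by reduction, and eliminate the longer clause.

Consider a move (B) on a cell $y[\beta]$. We take the literal of $y$ in $K^\uparrow$ as the pivot. Let $K'^\uparrow$ contain the opposite literal, coming from a cell $y[\beta']$. If $\beta'\ne\beta$, the two lifts contain complementary literals of a variable in $D_y$. If $\beta'=\beta$, then $K$ and $K'$ contain complementary literals of another cell $z[\gamma]$. Both lifts contain $\neg\gamma$, so $D_z\subseteq\mathrm{fix}(K^\uparrow,K'^\uparrow)$. In both cases an outer resolvent is tautological. ∎

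We write $\Gamma\vdash\Gamma'$ if all clauses of $\Gamma'$ can be obtained from $\Gamma$ by additions of kind (L). Unit propagation on cells is a special case. If $\Gamma\vdash\Gamma'$ and $\Gamma'\vdash\Gamma$, we write $\Gamma\dashv\vdash\Gamma'$. This implies $\Gamma\sim\Gamma'$, because intermediate clauses can be removed in reverse order.

Our first spare variable $h$ has no dependencies. Its only cell, also called $h$, is visible everywhere. For clause sets without $h$, put
$$\langle\Gamma_1\mid\Gamma_0\rangle=\{\neg h\lor K\mid K\in\Gamma_1\}\cup\{h\lor K\mid K\in\Gamma_0\}.$$
Adding $h$, or $\neg h$, to all clauses of a local inference keeps it valid and local. Thus $\dashv\vdash$ can be applied on either side of $\langle\cdot\mid\cdot\rangle$.

**Lemma 11 (Splitting and Lookahead).** *Let $\theta$ be an assignment of cells that are visible at a common point, regarded as a set of unit clauses. If $h$ occurs in neither $\Gamma$ nor $\theta$, then*
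$$\Gamma\sim\langle\,\Gamma\cup\theta\mid\Gamma\cup\{\neg\theta\}\,\rangle.$$
*If, in addition, $\Gamma\cup\theta$ yields the empty clause under $\vdash$, then $\Gamma\sim\Gamma\cup\{\neg\theta\}$.*

*Proof.* Add $\neg h\lor\kappa$ for each $\kappa\in\theta$. These clauses are blocked on $\neg h$. Then add $h\lor\neg\theta$, which is blocked on $h$. The result is related by $\dashv\vdash$ to the displayed set. Under the additional hypothesis, that set is related by $\dashv\vdash$ to $\Gamma\cup\{\neg\theta,\neg h\}$, from which (B) removes $\neg h$. ∎

### 3.3 Storing a Search in the Matrix

Partition $X$ into $X_1$ and $X_2$ with $|X_1|=\lfloor n/2\rfloor$. If $n$ is odd, fix a variable $x^*\in X_2$ and set $X_1'=X_1\cup\{x^*\}$. Otherwise set $X_1'=X_1$. The prefix $\Pi^+$ extends $\Pi$ by
$$\exists h(\emptyset)\ \ \exists r(X_1)\ \ \exists r'(X_1)\ \ \exists c(X_2)\ \ \exists c'(X_2)\ \ \exists m(X_2)\ \ \exists m'(X_1').$$

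**The grid.** The $R=2^{|X_1|}$ assignments of $X_1$ are the *rows*, and the $Q=2^{|X_2|}$ assignments of $X_2$ are the *columns*. We number both from 1. If $n$ is odd, then $Q=2R$, and we require the first $R$ columns to agree on $x^*$. Any prescribed point can be given the position $(1,1)$. We order the points lexicographically and also denote them by $1,\dots,2^n$.

Let $r_i,r'_i$ be the cells of $r,r'$ in row $i$, and let $c_j,c'_j,m_j$ be the cells of $c,c',m$ in column $j$. As an exception, $r_1$ denotes the constant 1, so the cell of $r$ in row 1 remains free.

For $j<Q$ we choose distinct cells $m'_j$, each visible at some point of column $j$ and at some point of column $j+1$. If $n$ is even, we take the cell of $m'$ in row $j$. If $n$ is odd, $m'$ has $R$ cells for each value of $x^*$. These serve for $j<R$ and for $j>R$, and the free cell of $r$ serves as $m'_R$.

**The pointer.** Let $\mathrm{Ptr}$ consist of the following clauses, each of which is local:
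$$
\begin{aligned}
&r'_i\to r_i\quad(i\le R),&&r'_i\equiv m_i,\quad m_i\equiv r_{i+1}\quad(i<R),&&\neg r'_R,\\
&c'_j\to c_j\quad(j\le Q),&&c'_j\equiv m'_j,\quad m'_j\equiv c_{j+1}\quad(j<Q),&&\neg c'_Q,\qquad c_1.
\end{aligned}
$$
For a point $p=(I,J)$, let $\mathrm{code}(p)$ be the following assignment of the cells in $\mathrm{Ptr}$, where brackets denote truth values:
$$r_i=[i\le I],\qquad r'_i=m_i=[i<I],\qquad c_j=[j\le J],\qquad c'_j=m'_j=[j<J].$$
For a point $q=(i,j)$, define
$$\mathrm{at}(q)=r_i\land\neg r'_i\land c_j\land\neg c'_j,\qquad \mathrm{past}(q)=r'_i\lor(r_i\land c'_j).$$
Both formulas use only cells visible at $q$. We need two facts.

- **(P1)** The assignment $\mathrm{code}(p)$ satisfies $\mathrm{Ptr}$. It satisfies $\mathrm{at}(q)$ iff $p=q$, and $\mathrm{past}(q)$ iff $p>q$.
- **(P2)** $\mathrm{Ptr}\cup\mathrm{at}(p)\vdash\mathrm{code}(p)$. Indeed, in both chains the value 1 propagates towards smaller indices and the value 0 towards larger ones.

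**Search states.** Fix a set $\Phi$ of local clauses over original cells. A *view* at $q$ is an assignment of all original cells visible at $q$. Given a view $t_q$ and a set $S_q$ of views at every point $q$, let $\Sigma(t,S)$ consist of $\Phi$, $\mathrm{Ptr}$, and CNFs over the cells visible at $q$ for
$$\mathrm{past}(q)\to t_q\qquad\text{and}\qquad \mathrm{at}(q)\to\bigvee_{\sigma\in S_q}\sigma\qquad(1\le q\le 2^n).$$
This formula says that, for some $p$, the original cells agree with $t_1,\dots,t_{p-1}$ and with a member of $S_p$. So $t$ is the current branch of a search, and $S_q$ holds the open alternatives at depth $q$. We say that $S$ *ends by $p$* if $S_q=\emptyset$ for all $q>p$.

**Lemma 12.** *Let $S$ end by $p$.*

(a) *If $t'$ differs from $t$ only at $p$, then $\Sigma(t,S)\sim\Sigma(t',S)$.*

(b) *Let $p=1$, and let $\Delta$ be a CNF over the original cells visible at 1 whose set of satisfying views is $S_1$. Then $\Sigma(t,S)\sim\Phi\cup\Delta$.*

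*Proof.* Write $p=(i,j)$. For every $q=(i',j')>p$ we have $\Sigma(t,S)\vdash\neg\mathrm{at}(q)$. Under the assumption $r_{i'}\land\neg r'_{i'}$, this clause propagates $c'_{j'}$ from $c_{j'}$. Together with $\mathrm{Ptr}$, propagation continues to the end of the row and conflicts with $\neg c'_Q$.

We now apply lookahead (Lemma 11) in three stages.

1. For every $i'>i$ we add $\neg r_{i'}\lor r'_{i'}$, starting the propagation from $c_1$.
2. With these clauses, $r'_i$ propagates to $r'_R$, which is a conflict. We add $\neg r'_i$.
3. Now $r_i\land c'_j$ propagates to $c'_Q$, which is a conflict. We add $\neg r_i\lor\neg c'_j$.

The last two clauses express $\neg\mathrm{past}(p)$. The clauses of stage 1 follow from $\neg r'_i$ by propagation in $\mathrm{Ptr}$. Hence $\Sigma(t,S)\sim\Sigma(t,S)\cup\neg\mathrm{past}(p)$, and likewise for $t'$.

The clauses of $\neg\mathrm{past}(p)$ locally imply $\mathrm{past}(p)\to t_p$ for any view $t_p$. This proves (a).

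For $p=1$, the clauses $\neg\mathrm{past}(1)$ and $c_1$ give $\mathrm{at}(1)$. By (P1) and (P2),
$$\Sigma(t,S)\cup\neg\mathrm{past}(1)\ \dashv\vdash\ \Phi\cup\Delta\cup\mathrm{code}(1).$$
The unit clauses of $\mathrm{code}(1)$ can then be removed by (B). ∎

The next lemma moves one alternative a level deeper while preserving all the others.

**Lemma 13.** *Let $S$ end by $p<2^n$, and let $t_p\in S_p$. Obtain $S'$ from $S$ by removing $t_p$ from $S_p$. Obtain $S''$ from $S'$ by letting $S''_{p+1}$ contain all views at $p+1$. Then $\Sigma(t,S)\sim\Sigma(t,S'')$.*

*Proof.* Put $\Theta=\Phi\cup t_1\cup\dots\cup t_p$, $\theta=\mathrm{at}(p)\land t_p$, and $\theta''=\mathrm{at}(p+1)$. Local implication at $p$ and at $p+1$, respectively, gives
$$\Sigma(t,S)\cup\{\neg\theta\}\ \dashv\vdash\ \Sigma(t,S')\ \dashv\vdash\ \Sigma(t,S'')\cup\{\neg\theta''\}.$$
We also have
$$\Sigma(t,S)\cup\theta\ \dashv\vdash\ \Theta\cup\mathrm{code}(p),\qquad \Sigma(t,S'')\cup\theta''\ \dashv\vdash\ \Theta\cup\mathrm{code}(p+1).$$
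From left to right, (P2) yields the code, which in turn yields $t_q$ for all points $q$ before the pointer. From right to left, (P1) shows that each clause outside $\Phi$ is locally implied by the available unit clauses.

Splitting by Lemma 11 therefore gives
$$
\begin{aligned}
\Sigma(t,S)&\sim\langle\,\Theta\cup\mathrm{code}(p)\mid\Sigma(t,S')\,\rangle,\\
\Sigma(t,S'')&\sim\langle\,\Theta\cup\mathrm{code}(p+1)\mid\Sigma(t,S')\,\rangle.
\end{aligned}
$$
In either set, consider a clause $\neg h\lor\kappa$ with $\kappa$ in the code. Since $\Theta$ contains no spare cell, every clause containing $\neg\kappa$ also contains $h$. The clause is thus blocked on $\kappa$. Removing all these clauses turns both sets into $\langle\Theta\mid\Sigma(t,S')\rangle$. ∎

**Lemma 14.** *Let $S$ end by $p$, and let $\sigma\in S_p$ be such that $\Phi\cup t_1\cup\dots\cup t_{p-1}\cup\sigma$ is unsatisfiable. If $S'$ results from removing $\sigma$ from $S_p$, then $\Sigma(t,S)\sim\Sigma(t,S')$.*

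*Proof.* We use downward induction on $p$.

Let $p=2^n$ and $\theta=\mathrm{at}(p)\land\sigma$. By (P2) and (P1), $\Sigma(t,S)\cup\theta$ yields all unit clauses of $t_1,\dots,t_{p-1},\sigma$. These cover every original cell. By hypothesis, they contain a complementary pair or falsify a clause of $\Phi$. Lookahead gives
$$\Sigma(t,S)\sim\Sigma(t,S)\cup\{\neg\theta\}\dashv\vdash\Sigma(t,S').$$

Let $p<2^n$. Change $t_p$ to $\sigma$ by Lemma 12(a), and apply Lemma 13. Every view at $p+1$ now satisfies the hypothesis of the present lemma. By induction, these views can be removed one after the other, which leaves $S'$. Finally, restore $t_p$ by Lemma 12(a). ∎

### 3.4 Completeness

**Theorem 15.** *Let $\Pi:\varphi_1$ and $\Pi:\varphi_2$ be DQBFs, and let $\Pi^+$ be the extension of $\Pi$ by the seven existential variables above.*

(a) *The two DQBFs are equivalent if and only if a conservative derivation over $\Pi^+$ turns $\varphi_1$ into $\varphi_2$.*

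(b) *They are equi-satisfiable if and only if a derivation over $\Pi^+$ turns $\varphi_1$ into $\varphi_2$.*

*In particular, every unsatisfiable DQBF has a conservative refutation with seven spare variables.*

*Proof.* Both "if" directions were noted after Definition 8.

(a) Let $\Phi$ be a set of local clauses over original cells, and let $K$ be such a clause implied by $\Phi$. We show $\Phi\sim\Phi\cup\{K\}$. Number the grid so that the cells of $K$ are visible at point 1. Choose $t$ arbitrarily, let $S_1$ contain all views, and let all other $S_q$ be empty. By Lemma 12(b), $\Phi\sim\Sigma(t,S)$. Every view that falsifies $K$ is inconsistent with $\Phi$, so Lemma 14 removes it from $S_1$. Applying Lemma 12(b) again gives $\Phi\cup\{K\}$.

The expansions $\Phi_1,\Phi_2$ of equivalent DQBFs imply each other. Hence $\Phi_1\sim\Phi_1\cup\Phi_2\sim\Phi_2$, and Lemma 10 provides the derivation.

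(b) Two unsatisfiable DQBFs are equivalent, so (a) applies to them. It remains to turn a satisfiable $\Pi:\varphi$ into the DQBF without clauses. Write a Skolem function as a set of unit clauses over cells, and let $\Lambda$ be its lift. Then $\Lambda$ propositionally implies $\varphi$.

Add $\neg h\lor C$ for all $C\in\Lambda$, with pivot $\neg h$. By Lemma 3(b), we can now replace every $C\in\varphi$ by $h\lor C$. Next, eliminate each clause $\neg h\lor C$ with $C\in\Lambda$, taking the existential literal of $C$ as the pivot. A clause with the opposite literal either contains $h$ or stems from another cell of the same variable, so the outer resolvent is tautological. Finally, eliminate the remaining clauses with pivot $h$. ∎

Many encodings contain auxiliary variables that depend on all universal variables. These can supply the spare variables.

**Corollary 16.** *Let $\Psi$ be unsatisfiable and have seven existential variables with dependency set $X$. Then $\Psi$ can be refuted without new variables, provided that the dependency sets of variables absent from the matrix may be reduced.*

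*Proof.* Let $D_y=X$. Add all non-tautological resolvents on $y$. Each clause containing $y$ can now be eliminated with pivot $y$, because its outer resolvents are tautological or subsumed. Then eliminate the clauses containing $\neg y$. After doing this seven times, give the freed variables the dependency sets of the spare variables and apply Theorem 15. ∎

The construction also bounds the memory needed by IndExtQURes.

**Corollary 17.** *Every unsatisfiable DQBF has an IndExtQURes refutation in which, if clauses may be forgotten, the clauses kept at any time contain at most ten extension variables.*

*Proof.* We follow the moves that add the empty clause to the expansion $\Phi$. Each spare variable is represented by a literal of an extension variable with the same or a smaller dependency set. Initially we create these seven variables by extension steps with $\alpha$ a point, and forget their clauses.

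The invariant is that the kept clauses propositionally imply the lifts of the current clauses. Reductions establish this for $\Phi^\uparrow$. Removals need no action. An addition (L) is simulated by resolution and reduction, as in Lemma 10.

Consider an addition (B) of $K$, without loss of generality on a positive literal $z[\beta]$. Write $K^\uparrow=\neg\alpha\lor z\lor\kappa_1\lor\dots\lor\kappa_d$, where $\neg\alpha$ is the universal part. Introduce $e,e',z'$ with
$$\alpha\to(e\equiv\kappa_1\lor\dots\lor\kappa_d),\qquad e'\equiv e\lor\neg\beta,\qquad z'\equiv z\lor\neg e'.$$
An empty disjunction is read as the constant 0. Long disjunctions are built one literal at a time, resolving away the previous partial result. This needs at most three additional variables at once. We have $D_e=\emptyset$ and $D_{z'}\subseteq\mathrm{var}(\beta)$.

If $\kappa_i$ stems from a cell $w[\gamma]$, then $\neg\alpha\lor\neg\kappa_i\lor e$ reduces to $\neg\gamma\lor\neg\kappa_i\lor e$. With these clauses, all lifts remain implied when $z'$ replaces $z$:

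- For $K$, and for other clauses in which $z$ occurs positively, this follows from the definitions.
- If the lift of a clause containing $\neg z[\beta']$ with $\beta'\ne\beta$ is false, then $\neg\beta$ holds. Hence $e'$ is true and $z'=z$.
- A clause containing $\neg z[\beta]$ has some $\neg\kappa_i\lor\neg\gamma$ in its lift, because $K$ is blocked. If that lift is false, then $e$ is true, and again $z'=z$.

We derive the new lifts, or subclauses of them, by resolution. Then we forget all clauses containing $z$, $e$, or $e'$. ∎

### 3.5 Lower Bounds

Let $T_n$ have the prefix $\forall x_1\dots\forall x_n\,\exists y_1(X\setminus\{x_1\})\dots\exists y_n(X\setminus\{x_n\})$, and let its matrix be a CNF for
$$y_1\oplus\dots\oplus y_n\ \equiv\ x_1\land\dots\land x_n.$$
Its points and cells are the vertices and edges of the $n$-dimensional hypercube. Summing the equation over all points counts each edge twice and gives $0=1$. So $T_n$ is unsatisfiable. Up to renaming literals, $T_2$ is the example from [2]. Parts (b) and (c) below adapt the game argument for resolution width [1].

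**Theorem 18.** *Let all spare variables be existential.*

(a) *$T_2$ has no refutation without spare variables.*

(b) *For $n\ge17$, $T_n$ has no conservative refutation with two spare variables, whatever their dependency sets.*

(c) *$T_n$ has no conservative refutation with $k\le n-\log_2(n+1)-2$ spare variables whose dependency sets form a chain under inclusion.*

*Proof.* (a) We show that every step leaves the matrix $\varphi$ propositionally equivalent to that of $T_2$. Each non-tautological clause implied by $\varphi$ contains both $y_1$ and $y_2$, so it cannot be reduced. By Lemma 3(c), all DQAT clauses are propositionally implied.

Let $C$ have property DQRAT$^*$ on $\ell$, and suppose that an assignment satisfies $\varphi\land\neg C$. Flipping $\mathrm{var}(\ell)$ falsifies $\varphi$. Hence $\neg\ell$ is the only true literal of some $D\in\varphi$. The assignment then falsifies $E_D$, a contradiction.

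An elimination that weakened the matrix would allow a pair of values with the wrong parity at some point. Such a pair extends along the other three points of the square to a Skolem function. This contradicts soundness.

(b), (c) We first find a number $H$ with the following property. Fix a matrix, an assignment of the original cells, and a set $P$ of points. If no assignment of the spare cells makes the matrix true on $P$, then this already holds for a subset of at most $H$ points.

In case (c), $H=2^k$ works, by induction on $k$. Points that differ on the smallest dependency set share no spare cell, so we may assume that all points of $P$ agree on it. The corresponding spare variable then has only one relevant cell. Apply the induction hypothesis to its two values.

In case (b), $H=8\cdot2^{\lfloor n/2\rfloor}$ works. We may assume that all points of $P$ agree on the intersection of the two dependency sets. Then one spare variable has at most $2^{\lfloor n/2\rfloor}$ relevant cells. Each point forbids some pairs of values of its two spare cells, which gives an unsatisfiable 2-CNF. Its implication graph has simple paths from some literal to its negation and back. They alternate between the two variables, so each has at most $4\cdot2^{\lfloor n/2\rfloor}$ edges. Keep one point for each edge.

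In both cases $2H(n+1)<2^n$. If $|P|\le2H$, the hypercube without $P$ has a component $G(P)$ with more than $2^{n-1}$ vertices. To see this, recall that every vertex set $A$ with $|A|\le2^{n-1}$ has at least $|A|$ outgoing edges. If all components were that small, we would get $2^n-|P|\le n|P|$, a contradiction. Note that $P\subseteq P'$ implies $G(P')\subseteq G(P)$.

Call a pair $(P,g)$ *good* if $|P|\le2H$ and $g$ is an assignment of the original cells that violates the equation of $T_n$ at exactly one point, which lies in $G(P)$. The all-zero assignment has exactly one violation, and flipping the edges of a path moves it along that path. So good pairs exist for every such $P$.

Call a matrix *tame* if, for every good pair $(P,g)$, some assignment of the spare cells together with $g$ makes it true on $P$. By the choice of $H$, it suffices to check this for $|P|\le H$. The matrix of $T_n$ is tame, and a matrix containing the empty clause is not. We show that conservative steps preserve tameness.

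This is clear for eliminations and propositional consequences. Suppose that $C$ is added by reducing a literal of $x$, and let $(P,g)$ be good with $|P|\le H$. Let $P'$ consist of the points of $P$ and their neighbours in direction $x$. Move the violation into $G(P')$ along a path in $G(P)$. This changes no cell visible at a point of $P$. By tameness, the old matrix can be made true on $P'$. Since $C$ does not depend on $x$, it is then true on $P$.

By Lemma 3(c), DQAT additions therefore preserve tameness. For a DQRAT$^*$ addition, first add the non-tautological clauses $E_D$ and then apply Lemma 7. That lemma changes only the pivot variable, which is spare. ∎

### 3.6 Short Refutations

The derivations of Theorem 15 perform an exhaustive search. We now show that a modest supply of spare variables also preserves short proofs. As in the usual encodings of succinct problems as DQBFs [6], spare universal variables serve as addresses.

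A *narrow refutation* uses *auxiliary* existential variables whose dependency sets omit at most two elements of $X$. It has three kinds of steps.

- A *definition* introduces $v$ with the clauses of $\alpha\to(v\equiv\kappa_1\lor\kappa_2)$, where $\alpha$ is a partial assignment of $X$ and $\mathrm{dep}(\kappa_1)\cup\mathrm{dep}(\kappa_2)\subseteq D_v\cup\mathrm{var}(\alpha)$.
- An *inference* adds a clause that follows from earlier clauses by propositional unit propagation on its negation. The conclusion and these premises together contain at most six auxiliary variables.
- A *reduction* applies universal reduction.

**Lemma 19.** *An IndExtQURes refutation can be turned into a narrow refutation in polynomial time.*

*Proof.* Say that a literal $\kappa$ is *certified for* $B\subseteq X$ if, for each $x\in B$, we have derived $\kappa\equiv\kappa^x$ for a literal $\kappa^x$ with $x\notin\mathrm{dep}(\kappa^x)$. The choice $\kappa^x=\kappa$ is allowed. We use two operations.

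*Disjunction.* Let $\kappa_1,\kappa_2$ be certified for $B_1,B_2$. Define $v\equiv\kappa_1\lor\kappa_2$ with dependency set $X$. For each $x\in B_1\cap B_2$, define $v^x\equiv\kappa_1^x\lor\kappa_2^x$ with dependency set $X\setminus\{x\}$. Two inferences give $v\equiv v^x$. So $v$ is certified for $B_1\cap B_2$.

*Restriction.* Let $\kappa$ be certified for $B$, and let $\lambda$ be a literal of $u\in X$. Define $\lambda\to(v\equiv\kappa)$ with dependency set $X\setminus\{u\}$. For each $x\in B\setminus\{u\}$, define $\lambda\to(v^x\equiv\kappa^x)$ with dependency set $X\setminus\{u,x\}$. Infer $\lambda\to(v\equiv v^x)$ and reduce $\neg\lambda$. So $v$ is certified for $B\cup\{u\}$.

We represent each literal $\kappa$ of the given refutation by a literal $\hat\kappa$ certified for $X\setminus\mathrm{dep}(\kappa)$. Original literals represent themselves. For an extension step, we apply one disjunction and then one restriction for each literal of $\alpha$. Carrying the three defining clauses along these restrictions, by inferences with at most four auxiliary variables, gives $\alpha\to(\hat v\equiv\hat\kappa_1\lor\hat\kappa_2)$.

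For each clause $C=\kappa_1\lor\dots\lor\kappa_d$ of the refutation, build the partial disjunctions $o_1\equiv\hat\kappa_1\lor\hat\kappa_1$ and $o_i\equiv o_{i-1}\lor\hat\kappa_i$. Then $o_C=o_d$ is certified for $X\setminus\mathrm{dep}(C)$. For the empty clause, $o_C$ stands for 0. Following the chain, we infer $\neg\hat\kappa\lor o_C$ for all $\kappa\in C$. Conversely, let $F$ be a clause with at most two auxiliary variables. If $\neg\hat\kappa\lor F$ is available or tautological for all $\kappa\in C$, we can infer $\neg o_i\lor F$ for $i=1,\dots,d$.

We now derive the unit clauses $o_C$ in the order of the refutation.

- For input clauses and extension clauses, one inference suffices.
- Let $C$ be the resolvent of $C_1\ni\kappa$ and $C_2\ni\neg\kappa$. The observation above yields $F=o_C\lor\hat\kappa$ from $o_{C_1}$, and $F=o_C\lor\neg\hat\kappa$ from $o_{C_2}$. These give $o_C$.
- Let $C$ result from reducing a literal $\lambda$ of $u$. The observation yields $o_C\lor\lambda$. We infer $o_C^u\lor\lambda$, reduce $\lambda$, and infer $o_C$.

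The last clause obtained is empty. ∎

**Theorem 20.** *Let a DQBF with $n$ universal variables have an IndExtQURes refutation, as in Definition 4, of size $N$ including the formula. Then a conservative refutation consisting only of additions can be computed in time polynomial in $N$. It uses $7\bigl(1+n+\binom n2\bigr)$ existential and $O(\log N)$ universal spare variables.*

*Proof.* Take the narrow refutation from Lemma 19. Give each auxiliary variable $v$ a distinct address $\#v$ of $O(\log N)$ bits. Introduce seven disjoint blocks $A_0,\dots,A_6$ of that many universal variables. For each $Y\subseteq X$ with $|X\setminus Y|\le2$ and each $i$, introduce an existential variable $z_{Y,i}$ with dependency set $Y\cup A_i$.

A *placement* $\pi$ of a clause $C$ maps its auxiliary variables injectively to $\{0,\dots,6\}$. The clause $C^\pi$ replaces each auxiliary variable $v$ by $z_{D_v,\pi(v)}$ and adds the literals expressing $A_{\pi(v)}\ne\#v$. We derive $C^\pi$ for every clause $C$ of the narrow refutation and each of its constantly many placements. For each auxiliary variable $v$, we also derive the *links*
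$$(A_i=\#v\ \land\ A_j=\#v)\ \to\ (z_{D_v,i}\equiv z_{D_v,j})\qquad(i\ne j).$$

Reductions translate directly. For an inference, extend the placement of the conclusion to all auxiliary variables of the premises. Once all address literals are false, the placed premises are a renamed copy of the given ones. So the placed conclusion, weakened by all these address literals, has property DQAT. No variable in it depends on the additional blocks, so their literals can be reduced.

For a definition of $v$, fix a placement of its variables with $\pi(v)=0$. Add the three placed clauses with pivot variable $z=z_{D_v,0}$, the one containing $\neg z$ last. Every older clause containing $z$ carries a different address in $A_0\subseteq D_z$, so its outer resolvent is tautological. The last clause clashes with each of the other two on the placed literal $\kappa_1$ or $\kappa_2$. The dependencies of that literal lie in $D_v$, in $\mathrm{var}(\alpha)$, and in its own address block, if it has one. Both clauses fix the latter two sets. These outer resolvents are thus tautological as well.

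Next add the links between 0 and each $j\ge1$, with pivot variable $z_{D_v,j}$. The same argument applies, since both clauses of a link fix $A_0$. The remaining links follow by resolution and reduction of $A_0$.

Resolving with a link and reducing the vacated block moves an auxiliary variable to any unused block. A defining clause occupies at most three of the seven blocks, so constantly many such moves reach each of its placements. ∎

For $n=0$, the theorem simulates an extended resolution refutation of size $N$ with seven existential and $O(\log N)$ universal spare variables.

## 4 Conclusion

We have shown that adding and eliminating redundant clauses is a complete method for DQBF, once the redundancy test takes shared universal literals into account and seven spare variables are available. The same steps characterize both equivalence and equi-satisfiability. After the spare variables have been declared, no prefix modification and no unchecked deletion is needed. The completeness proof does not itself give an efficient solver, but the strengthened test needs at most one additional propagation per resolution partner.

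The least number of existential spare variables remains open. It lies between three and seven for equivalence, and between one and seven for equi-satisfiability. We also do not know whether the quadratic term in Theorem 20 can be avoided, or whether Blinkhorn's original DQRAT system is complete with boundedly many new variables in use at a time.
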